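\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\bsx}{\boldsymbol{X}}
\newcommand{\bsz}{\boldsymbol{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}

\title{Identifiability of Homogeneous Networks with Feedback\\ and Interacting Innovations via Scalings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear and max-linear structural equations commute with multiplication by positive scalars. We determine when this property identifies a network which has no parametric form and may contain feedback cycles.
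We consider contractive systems of continuous homogeneous equations, each strictly increasing in its own innovation (for non-negative variables, above a monotone floor).
The innovations have a positive density which is a product of univariate factors and an interaction term. The interaction is restricted only along rays, and it allows for every positive spectral density.
We call a factor exceptional if, on a half-axis, its log-log plot is an exponential polynomial, as for normal and Fr\'echet densities.
If no factor is exceptional, the observational distribution determines the map from innovations to nodes up to rescaling; for real-valued nodes it determines all equations and the graph. Under a differentiability condition the converse also holds.
For analytic non-exceptional factors, such as Student or generalized Pareto densities, the exceedances over any fixed threshold suffice.
The proof also identifies nonlinear independent component models with continuous, injective, homogeneous mixing and non-exceptional sources.
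Finally, for independent innovations and a Lipschitz class of equations, we obtain a strongly consistent estimator.
\end{abstract}

\noindent{\em AMS 2020 Subject Classifications:} primary: 62D20; 62E10; 62G32; secondary: 39B22; 62H22

\noindent{\em Keywords:} causal discovery, exponential polynomial, feedback, homogeneous structural equation model, independent component analysis, max-linear model, regular variation.

\section{Introduction}

Large losses travel through a financial system in both directions: a failing institution harms its creditors, whose distress then falls back on it. Overloads in a power grid behave similarly. The shocks which start such events need not be independent, and we rarely know whether a node reacts to the sum of its inputs, to their maximum, or to something else. Often, however, it is plausible that the mechanism has no preferred unit, so that doubling all inputs doubles the output. This paper asks how much causal information that one property carries.

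Our starting point is \citet{KK}. For the recursive max-linear model of \citet{GK}, with independent regularly varying innovations, they multiply some node variables by a scalar and compare the scalings of maxima before and after. The comparison reveals a causal order, and further scalings give the coefficient matrix. The method has been carried over to linear models by \citet{Krali} and to hidden nodes by \citet{KDK}. A different tail asymmetry is used for linear models by \citet{Gnecco}.

Closest to our setting are \citet{RB} and \citet{Routh}, who replace sums and maxima by general non-negative homogeneous functions. For acyclic graphs and i.i.d.\ regularly varying innovations they recover the ancestral relation and the responses of the network to single shocks. The spectral measure contains nothing beyond these responses (\citealp{Routh}, Lemma~5). In particular, it does not tell a sum from a maximum.

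Outside extreme value theory, linear models with independent non-normal errors are identified through the Darmois--Skitovich theorem; see \citet{Comon}, \citet{Shimizu} and, for cycles, \citet{Lacerda}. The nonlinear analogue of that theorem is false in general \citep{HP}. Positive results require, for example, conformal mixing \citep{Buchholz}, piecewise affine mixing of normal mixtures \citep{Kivva}, a sparse Jacobian \citep{Zheng}, known latent dynamics \citep{Ahuja}, or an observed auxiliary variable which modulates the sources \citep{HST}.

We apply the scaling technique to the whole distribution of the exceedances. If $\bsx=F(\bsz)$ with $F$ homogeneous, then $a\bsx=F(a\bsz)$. Multiplying the data by $a$ therefore shows how the same network responds to a different innovation distribution. The information gained in this way lies in the dependence between radius and angle, which limit theorems for the empirical spectral measure treat as a bias.

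Our main result concerns the networks of Definition~\ref{def:net}. Their equations are continuous, homogeneous, contractive and monotone in the innovation, in the sense of (A1)--(A3) below. The innovations have a positive density $w(z)\prod_jp_j(z_j)$, where $w$ may be, for instance, any positive homogeneous function or the exponential of a polynomial. Cycles, signed effects and light tails are allowed. We call $p_j$ \emph{exceptional} if, on one of the half-axes,
\[
p_j(z)=\exp\Big\{\sum_{k=1}^m P_k(\log|z|)\,|z|^{\lambda_k}\Big\}
\]
for polynomials $P_k$ and complex numbers $\lambda_k$. We prove the following.
\begin{itemize}
\item If no factor is exceptional, the law of $\bsx$ determines $F$ up to a rescaling of the innovations. For real-valued nodes it determines every equation and every edge. If no factor is exceptional even in its tail, the law above any fixed threshold is enough (Theorem~\ref{th:main}).
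\item Under a differentiability condition, a single exceptional factor destroys identifiability within the class, in every dimension $d\ge2$. For i.i.d.\ exceptional innovations and large $d$, identifiability fails even if their law is known (Theorem~\ref{th:conv}).
\end{itemize}
A continuous density which varies regularly at zero and at infinity is never exceptional. The Fr\'echet density is exceptional, and it plays the part which the normal density has in linear models.

Several ideas have precedents. That likelihood ratios between environments cancel an unknown Jacobian underlies \citet{HST}, who assume smooth mixing and a condition of sufficient variability. Here the environments are generated from one distribution, the maps are only continuous, and the failures are characterized. The elimination in Lemma~\ref{le:abel} is Abel's method from web geometry; exponential polynomials arise in this way for analytic planar webs with a symmetry in \citet{MPP}. We reach continuous maps by an argument in the style of the Morse--Sard theorem. The exceptional densities themselves are familiar from the theory of sufficient statistics for a scale parameter \citep{Dynkin,Ferguson}.

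Section~2 introduces the innovation densities and Section~3 the networks. Section~4 recovers the innovations up to their order. Section~5 assigns them to the nodes and proves the main result and its converse. Section~6 treats estimation, and Section~7 concludes.

\section{Preliminaries}

\subsection{Some Notation}

Throughout $d\ge2$, and the state space $\bS$ is either $\R$ or $\R_+=[0,\infty)$. We put $\bS_*=\bS\setminus\{0\}$. We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the basis vectors, and $x_{-i}$ for $x$ without its $i$-th component. A \emph{cone} is a set which is invariant under multiplication by all $a>0$. A map $h$ on a cone is \emph{homogeneous} if $h(ax)=ah(x)$ for all $a>0$.

A \emph{rescaling} is a map $s(z)=(s_1(z_1),\dots,s_d(z_d))$, where each $s_j$ is an increasing homogeneous bijection of $\bS$. Thus $s_j$ multiplies by a positive constant on each half-axis.

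We use two classical results. By invariance of domain, a continuous injective map from an open subset of $\R^d$ to $\R^d$ is open. By Sard's theorem, the critical values of a real $C^\infty$ function on a manifold form a Lebesgue null set.

Let $\D=d/dt$, understood in the sense of distributions. An \emph{exponential polynomial} is a finite sum $\sum_kP_k(t)e^{\lambda_kt}$ with polynomials $P_k$ and $\lambda_k\in\mathbb C$. A distribution on an open interval is an exponential polynomial if and only if it is annihilated by $P(\D)$ for some polynomial $P\neq0$.

\subsection{Interactions and Exceptional Factors}

\begin{definition}\label{def:adm}
A function $p$ on $\bS_*^d$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
p(z)=w(z)\prod_{j=1}^dp_j(z_j)
\end{equation}
for Borel functions $w,p_1,\dots,p_d$ with values in $(0,\infty)$ such that
\begin{itemize}
\item[(i)] each $\log p_j$ is locally integrable on $\bS_*$;
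\item[(ii)] there is a polynomial $Q\ne0$ such that, for every $z$, the function $t\mapsto\log w(e^tz)$ is a smooth function annihilated by $Q(\D)$.
\end{itemize}
We call the $p_j$ the \emph{factors} and $w$ the \emph{interaction}.
\end{definition}

Independence corresponds to $w=1$. Condition (ii) holds with $Q(\lambda)=\lambda^2$ if $w$ is homogeneous of any degree, and it also holds if $\log w$ is a polynomial. It puts no restriction on how $w$ varies from one ray to another.

\begin{definition}\label{def:exc}
A factor $p_j$ is \emph{exceptional} if, for some sign $\eps\in\{-1,1\}\cap\bS$, the function $y\mapsto\log p_j(\eps e^y)$ agrees almost everywhere on $\R$ with an exponential polynomial. It is \emph{tail-exceptional} if this holds on some interval $(\tau,\infty)$.
\end{definition}

To treat both notions together, fix a threshold $u\ge0$ and put
\[
T=\R\quad\text{if }u=0,\qquad T=(0,\infty)\quad\text{if }u>0 .
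\]
A locally integrable function on $\R$ is \emph{rigid} if it is not an exponential polynomial on any translate of $T$. A factor $p_j$ is \emph{rigid} if $y\mapsto\log p_j(\eps e^y)$ is rigid for each available sign. So rigid means ``not exceptional'' for $u=0$ and ``not tail-exceptional'' for $u>0$.

The normal, Laplace, gamma, Weibull, lognormal and Fr\'echet densities are exceptional. An exact power tail is tail-exceptional. Many other heavy-tailed densities are covered by the next lemma.

\begin{lemma}\label{le:rv}
Let $q$ be positive, continuous and integrable on $(0,\infty)$, and regularly varying at $0$ and at $\infty$. Then $q$ is not exceptional. If $q$ is also real analytic, it is not tail-exceptional.
\end{lemma}

\begin{proof}
Put $\vp(y)=y+\log q(e^y)$. By regular variation, $\vp(y+1)-\vp(y)$ has finite limits at $\pm\infty$. If $\vp$ is an exponential polynomial, this difference is a bounded exponential polynomial, hence a linear combination of functions $e^{i\theta y}$ with real $\theta$. As it has a limit, it equals a constant $c$. Then
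\[
\int_0^\infty q=\int_\R e^{\vp}=\sum_{n\in\mathbb Z}e^{cn}\int_0^1e^{\vp}=\infty,
\]
a contradiction. The second assertion follows from the identity theorem.
\end{proof}

Thus Student, Burr and generalized Pareto densities (with positive shape) are rigid for every $u$. The next example shows that the innovations may be asymptotically dependent.

\begin{example}\label{ex:dep}
Let $\alpha>0$, and let $\nu$ be a positive Borel function on $(0,\infty)^d$ which is homogeneous of degree $-\alpha-d$ and integrable over $\{\|z\|>1\}$. Put
\[
p(z)=c\,\nu(z)\prod_{j=1}^d\Big(\frac{z_j}{1+z_j}\Big)^{\alpha}.
\]
The product is at most $\min(1,\|z\|^{d\alpha})$, so $p$ is a probability density for a suitable $c$. It is admissible. Its factors are rigid, since $\log(1+e^{-y})$ does not extend to an entire function. If $\bsz$ has density $p$, dominated convergence gives $a^\alpha\PP(\bsz\in aB)\to c\int_B\nu$ as $a\to\infty$, for Borel sets $B$ bounded away from $0$. Hence $\bsz$ is regularly varying, and every positive spectral density occurs, up to normalization.
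\end{example}

\section{Homogeneous Networks}

We study systems
\begin{equation}\label{eq:sem}
X_i=f_i(\bsx_{-i},Z_i),\qquad i=1,\dots,d,
\end{equation}
with $f_i:\bS^{d-1}\times\bS\to\bS$. The graph has an edge $k\to i$ if $f_i$ depends on $x_k$, and it may have cycles. Define the \emph{floor} of node $i$ by $l_i(x)=f_i(x,0)$ if $\bS=\R_+$, and by $l_i=-\infty$ if $\bS=\R$.

\begin{definition}\label{def:net}
The solution $\bsx$ of \eqref{eq:sem} is a \emph{homogeneous network} if the following hold.
\begin{itemize}
\item[(A1)] Each $f_i$ is continuous and homogeneous.
\item[(A2)] The function $z\mapsto f_i(x,z)$ is non-decreasing, and strictly increasing where it exceeds $l_i(x)$. Moreover $f_i(0,1)>0$, and $l_i$ is non-decreasing in each argument.
\item[(A3)] There are $\gamma\in(0,1)$ and weights $v_1,\dots,v_d>0$ such that, for all $i,x,x',z$,
\[
|f_i(x,z)-f_i(x',z)|\le\gamma v_i\max_{k\ne i}|x_k-x'_k|/v_k .
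\]
\item[(A4)] The restriction of the law of $\bsz$ to $\bS_*^d$ has an admissible density.
\end{itemize}
\end{definition}

Assumption (A4) permits innovations which vanish with positive probability. When two networks are compared, they may have different $\gamma$, $v$, $w$ and $Q$.

\begin{example}
For an acyclic graph, (A3) holds whenever the $f_i$ are Lipschitz in $x$, uniformly in $z$: let the weights grow fast enough along a causal order. So (A1)--(A3) cover the recursive max-linear equations $\bigvee_kc_{ik}x_k\vee c_{ii}z$ and the equations $(\sum_kc_{ik}x_k^r+z^r)^{1/r}$, $r\ge1$, on $\R_+$, as well as acyclic linear equations on $\R$ with coefficients of any sign. The same holds with cycles if the $c_{ik}$, $k\ne i$, are small enough. Rectified linear neural networks without bias terms satisfy (A1), and they are covered whenever (A2) and (A3) hold.
\end{example}

Define the cones
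\[
K=\{x\in\bS^d:x_i\ge l_i(x_{-i})\text{ for all }i\},\qquad K^\circ=\{x\in\bS^d:x_i>l_i(x_{-i})\text{ for all }i\},
\]
both of which equal $\R^d$ if $\bS=\R$. Whenever $x_i\ge l_i(x_{-i})$, put
\begin{equation}\label{eq:h}
h_i(x)=\max\{z\in\bS:f_i(x_{-i},z)\le x_i\}.
\end{equation}
We call $h=(h_1,\dots,h_d)$ the \emph{innovation map}.

\begin{lemma}\label{le:basic}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] For each $z\in\bS^d$ the equations $x_i=f_i(x_{-i},z_i)$ have a unique solution $x=F(z)$. The map $F$ is continuous and homogeneous.
\item[(b)] $F(\bS^d)=K$. For $x\in K$ we have $F^{-1}(x)=\prod_iI_i(x)$, where $I_i(x)=\{h_i(x)\}$ if $x_i>l_i(x_{-i})$, and $I_i(x)=[0,h_i(x)]$ otherwise.
\item[(c)] For $x\in K$ we have $x_i=l_i(x_{-i})$ if and only if $x-\eps e_i\notin K$ for all $\eps>0$.
\item[(d)] $K^\circ$ is the interior of $K$. It is connected and dense in $K$. On $K^\circ$ the map $h$ is continuous, injective and homogeneous. If $\bS=\R_+$, then $h(K^\circ)\subset(0,\infty)^d$.
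\end{itemize}
\end{lemma}

\begin{proof}
(a) This is the contraction principle with a parameter, in the norm $\max_k|x_k|/v_k$.

(b) By (A3), $f_i(x,z)-f_i(0,z)$ is bounded in $z$, and $f_i(0,\cdot)$ is an increasing homogeneous bijection of $\bS$. Hence $f_i(x,\cdot)$ maps onto $\R$ or onto $[l_i(x),\infty)$, respectively. By (A2), the maximum in \eqref{eq:h} exists and the solutions of $f_i(x_{-i},z)=x_i$ form the set $I_i(x)$.

(c) Lowering $x_i$ leaves $l_i$ unchanged and raises no other floor.

(d) The set $K^\circ$ is open in $\R^d$, and by (c) no other point of $K$ is interior. By (A3), $x+\eps v\in K^\circ$ for $x\in K$ and $\eps>0$. For $\bS=\R_+$ and $y\in(0,\infty)^d$, the equations $x_i=l_i(x_{-i})+y_i$ have a unique solution, which is continuous in $y$. These solutions make up $K^\circ$, so $K^\circ$ is connected.

If $x\in K^\circ$ and $z<h_i(x)<z'$, then $f_i(x_{-i},z)<x_i<f_i(x_{-i},z')$. These inequalities persist near $x$, which proves continuity. Injectivity follows from $F(h(x))=x$. The remaining statements are immediate.
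\end{proof}

We call $F$ the \emph{solution map}. In the max-linear case it is $F(z)=A\times_{\max}z$, where $A$ is the max-linear coefficient matrix. Under (A4), the vector $\bsx=F(\bsz)$ has support $K$, and
\begin{equation}\label{eq:law}
\PP(\bsx\in B)=\PP(\bsz\in h(B))\qquad\text{for Borel sets }B\subset K^\circ .
\end{equation}

\section{Identification of the Innovations From Scalings}

We begin with a case in which the innovations can be read off directly.

\begin{example}
Let the innovations be i.i.d.\ on $\R_+$ with density $\alpha(1+z)^{-\alpha-1}$. Given the angle $\bsx/\|\bsx\|=\omega\in K^\circ$, the radius has a density proportional to
\[
r^{d-1}\prod_{j=1}^d\big(1+rh_j(\omega)\big)^{-\alpha-1}.
\]
Its logarithmic derivative is a rational function whose non-zero poles are the numbers $-1/h_j(\omega)$. So the radial law above any threshold gives the set $\{h_1(\omega),\dots,h_d(\omega)\}$, whatever the equations are. For Fr\'echet innovations the same calculation gives $r^{-d\alpha-1}\exp\{-r^{-\alpha}\sum_jh_j(\omega)^{-\alpha}\}$, from which only one number can be recovered.
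\end{example}

In general the factors are unknown, and we must compare two sums of translates of unknown functions. The next lemma is the main tool. It requires no differentiability of $g$ or of the $\vp_k$.

\begin{lemma}\label{le:abel}
Let $B\subset\R^d$ be open and non-empty, and let $g:B\to\R^N$ be continuous. Assume that no difference $g_k-g_l$, $k\ne l$, is constant on a non-empty open subset of $B$. Let $\vp_1,\dots,\vp_N$ be locally integrable on $\R$, let $Q\neq 0$ be a polynomial, and suppose that
\[
Q(\D)\sum_{k=1}^N\vp_k(g_k(x)+\cdot)=0\quad\text{on }T\qquad\text{for every }x\in B .
\]
Then there are $x^0\in B$ and a polynomial $P\ne0$ of degree $N(N-1)/2$ such that $P(\D)Q(\D)\vp_k=0$ on $g_k(x^0)+T$ for every $k$.
\end{lemma}

\begin{proof}
The case $N=1$ is trivial, so let $N\ge2$.

(i) Consider all pairs of a non-empty open set $B'\subset B$ and an embedded $C^\infty$ submanifold $M\subset\R^N$ with $g(B')\subset M$. Choose a pair for which $\dim M$ is minimal. Since $g$ is not constant on any ball, $\dim M\ge1$. After shrinking both sets, $M$ is covered by one chart.

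Suppose that $\Psi\in C^\infty(M)$ vanishes on $g(B')$. If its differential were non-zero at some $g(x)$, $x\in B'$, then near $g(x)$ the zero set of $\Psi$ would be a submanifold of smaller dimension. By continuity of $g$, it would contain the image of a neighbourhood of $x$, contradicting minimality. So the first partial derivatives of $\Psi$ in the chart vanish on $g(B')$. By induction, all partial derivatives of $\Psi$ vanish on $g(B')$.

(ii) Denote the coordinates of $\R^N$ by $\xi_1,\dots,\xi_N$, and fix $k\ne l$. The function $g_k-g_l$ maps every ball in $B'$ onto a non-degenerate interval. By Sard's theorem, this interval contains a regular value of $(\xi_k-\xi_l)|_M$. Hence the set of $x\in B'$ for which $(\xi_k-\xi_l)|_M$ has non-zero differential at $g(x)$ is dense in $B'$. It is also open.

Choose $x^0$ in the intersection of these finitely many sets. Some tangent vector $b$ of $M$ at $g(x^0)$ then has pairwise distinct components $b_1,\dots,b_N$. Let $c$ be a smooth curve in $M$ with $c(0)=g(x^0)$ and $c'(0)=b$.

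(iii) Put $\psi_k=Q(\D)\vp_k$. For a test function $\eta$ on $T$, the function
\[
\Psi(\xi)=\sum_k\langle\psi_k(\xi_k+\cdot),\eta\rangle
\]
is smooth on $\R^N$ and vanishes on $g(B)$. By (i), all derivatives of $\Psi\circ c$ vanish at $0$. By the chain rule, and since $\eta$ is arbitrary,
\[
\sum_{k=1}^NP_{nk}(\D)\,\psi_k(g_k(x^0)+\cdot)=0\quad\text{on }T,\qquad n=0,\dots,N-1 .
\]
Here $P_{nk}(\lambda)=b_k^n\lambda^n+(\text{terms of degree}<n)$ depends only on $c$.

Let $P=\det(P_{nk})$. Its degree is at most $N(N-1)/2$, and its coefficient of $\lambda^{N(N-1)/2}$ is the Vandermonde determinant $\prod_{k<l}(b_l-b_k)\ne0$. The operators $P_{nk}(\D)$ commute, so we may multiply the system by the adjugate matrix. This gives $P(\D)\psi_k(g_k(x^0)+\cdot)=0$ on $T$ for every $k$.
\end{proof}

\begin{lemma}\label{le:discrete}
Let $\vp,\psi$ be locally integrable on $\R$, let $I$ be a translate of $T$, and let $n\in\mathbb N$. Let $\Delta$ be the set of $\delta\in\R$ for which $\vp-\psi(\cdot+\delta)$ is annihilated on $I$ by some $P(\D)$ with $P\ne0$ and $\deg P\le n$. If $\vp$ is rigid, every bounded subset of $\Delta$ is finite.
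\end{lemma}

\begin{proof}
Suppose that distributions on $I$ converge, and that each is annihilated by a non-zero operator $P(\D)$ of order at most $m$. Then so is the limit: normalize the coefficient vectors and pass to a convergent subsequence. In particular, $\Delta$ is closed.

Let $\delta_k\to\delta$ in $\Delta$ with $\delta_k\ne\delta$. The quotient $(\psi(\cdot+\delta_k)-\psi(\cdot+\delta))/(\delta_k-\delta)$ is annihilated on $I$ by a non-zero operator of order at most $2n$. Hence so is its limit $\D\psi(\cdot+\delta)$. Thus $\psi(\cdot+\delta)$ is an exponential polynomial on $I$. Since $\delta\in\Delta$, so is $\vp$, a contradiction.
\end{proof}

\begin{proposition}\label{pr:rigid}
Let $\Omega\subset\R^d$ be open and connected, and let $y,\tilde y:\Omega\to\R^d$ be continuous and injective. Let $\vp_j,\tilde\vp_i$ be locally integrable on $\R$. Suppose that for a polynomial $Q\ne0$ and every $x\in\Omega$,
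\begin{equation}\label{eq:fe}
Q(\D)\Big(\sum_{j=1}^d\vp_j(y_j(x)+\cdot)-\sum_{i=1}^d\tilde\vp_i(\tilde y_i(x)+\cdot)\Big)=0\quad\text{on }T .
\end{equation}
Put $J=\{j:\vp_j\text{ is rigid}\}$ and $\tilde J=\{i:\tilde\vp_i\text{ is rigid}\}$. Then there are a bijection $\pi:J\to\tilde J$ and constants $\delta_j$ such that, on $\Omega$,
\begin{equation}\label{eq:pattern}
\tilde y_{\pi(j)}=y_j+\delta_j,\qquad j\in J .
\end{equation}
\end{proposition}

\begin{proof}
By invariance of domain we may use $y$ as the coordinate on $\Omega$, and $\tilde y$ is an open map. We call a pair $(\pi,\delta)$ as in \eqref{eq:pattern} a \emph{pattern}.

(i) \emph{Every ball in $\Omega$ contains a ball on which a pattern holds.}
Consider the differences of two of the $2d$ functions $y_j,\tilde y_i$. By shrinking the ball finitely often, we arrange that each difference is either constant on the ball or constant on no non-empty open subset of it. Group the functions with constant differences into classes. Since $y$ and $\tilde y$ are open, a class contains at most one $y_j$ and at most one $\tilde y_i$.

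A class contributes to \eqref{eq:fe} a translate of one of the functions
\[
\vp_j,\qquad-\tilde\vp_i,\qquad\vp_j-\tilde\vp_i(\cdot+\delta).
\]
The last one occurs when $\tilde y_i=y_j+\delta$, and we then use $y_j$ to represent the class. By Lemma~\ref{le:abel}, each contribution is annihilated on a translate of $T$ by a non-zero operator of order at most $n=d(2d-1)+\deg Q$. So a rigid function cannot be alone in its class, and its partner is rigid as well. This gives a pattern.

(ii) \emph{Locally there are finitely many patterns.}
Fix $y^0\in\Omega$ and a ball $B$ around it with compact closure in $\Omega$. The constants $\delta_j$ which (i) produces in sub-balls of $B$ are bounded. They belong to the set $\Delta$ of Lemma~\ref{le:discrete} for $\vp_j$, $\tilde\vp_{\pi(j)}$ and $I=\sup_By_j+T$. So only finitely many patterns arise.

Each of them holds on a relatively closed subset of $B$. By (i) the union of these subsets is dense, so it is $B$. We shrink $B$ around $y^0$ to discard the patterns which fail at $y^0$.

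(iii) \emph{Locally one pattern suffices.}
Translate so that $y^0=0$ and $\tilde y(0)=0$. All remaining patterns then have $\delta=0$. Thus, at every point of $B$, the vector $(\tilde y_i)_{i\in\tilde J}$ is a rearrangement of $(y_j)_{j\in J}$. The hyperplanes $\{y_j=y_k\}$, for distinct $j,k\in J$, cut $B$ into convex open chambers. In each chamber the rearrangement is unique, and by continuity it is constant.

Let $\pi,\pi'$ belong to two chambers with a common wall in $\{y_j=y_k\}$, where $\pi$ holds on the side $y_j>y_k$. Take a point $b$ of this wall which lies on no other hyperplane. By continuity at $b$, either $\pi'=\pi$, or $\pi'$ is $\pi$ with $j$ and $k$ exchanged. In the second case
\[
\tilde y_{\pi(j)}-\tilde y_{\pi(k)}=|y_j-y_k|
\]
near $b$, which is impossible for an open map. Hence $\pi'=\pi$, and one pattern holds on all of $B$.

Two patterns which hold on a common non-empty open set are equal. As $\Omega$ is connected, the result follows.
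\end{proof}

We now derive \eqref{eq:fe} by comparing a measure with its scaled versions.

\begin{theorem}\label{th:ica}
Let $C\subset\R^d$ be a non-empty open cone, and let $h,\tilde h:C\to\bS^d$ be continuous, injective and homogeneous. Let $C_u$ be the set of $x\in C$ with $\|x\|>u$ at which no component of $h$ or $\tilde h$ vanishes. Suppose that $p,\tilde p$ are admissible and that
\begin{equation}\label{eq:same}
\int_{h(B)}p(z)\,dz=\int_{\tilde h(B)}\tilde p(z)\,dz\qquad\text{for all Borel sets }B\subset C_u .
\end{equation}
\begin{itemize}
\item[(a)] Let $\bS=\R_+$ and let $C$ be connected. Then for every rigid factor $p_j$ there are an index $\pi(j)$ and $c_j>0$ with $\tilde h_{\pi(j)}=c_jh_j$ on $C$. The map $\pi$ is injective.
\item[(b)] Let $\bS=\R$ and $C=\R^d$, and let all factors of $p$ be rigid. Then $\tilde h_{\pi(j)}=\eps_js_j(h_j)$ for a permutation $\pi$, signs $\eps_j$ and a rescaling $s$.
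\end{itemize}
\end{theorem}

\begin{proof}
The maps $h,\tilde h$ are open, so $C_0$ is an open cone which is dense in $C$. Let $C'$ be a connected component of $C_0$, and put $\Omega=C'\cap\{\|x\|>u\}$. Then $C'$ is an open cone, $\Omega$ is connected, and $e^t\Omega\subset\Omega$ for $t\in T$.

Denote by $m(B)$ the common value in \eqref{eq:same}. This defines a $\sigma$-finite measure on $\Omega$ which charges every non-empty open set. For $t\in T$, homogeneity gives
\[
m(e^tB)=\int_{h(B)}e^{dt}p(e^tz)\,dz=\int_Be^{dt}\,\frac{p(e^th(x))}{p(h(x))}\,m(dx).
\]
The same formula holds with $\tilde p$ and $\tilde h$, so the two integrands agree $m$-almost everywhere. By Fubini's theorem, for $m$-almost every $x$ the function
\[
t\mapsto\log p(e^th(x))-\log\tilde p(e^t\tilde h(x))
\]
is almost everywhere constant on $T$.

Let $Q_1,Q_2$ be the polynomials of Definition~\ref{def:adm} for $p$ and $\tilde p$, and put $Q(\lambda)=\lambda Q_1(\lambda)Q_2(\lambda)$. The operator $Q(\D)$ removes the constant and both interactions. The sign $\sigma_j$ of $h_j$ is constant on $\Omega$. We obtain \eqref{eq:fe} with
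\[
y_j=\log|h_j|,\qquad\vp_j(y)=\log p_j(\sigma_je^y),
\]
and the corresponding $\tilde y_i,\tilde\vp_i$. It holds for a dense set of $x$, hence for all $x\in\Omega$, because translation is continuous in the sense of distributions. By Proposition~\ref{pr:rigid} and homogeneity, there is an injective map $\pi$ such that
\begin{equation}\label{eq:local}
\tilde h_{\pi(j)}=c_jh_j\quad\text{on }C',\qquad c_j\ne0,
\end{equation}
for every rigid $p_j$.

(a) The open sets $h(C)$ and $\tilde h(C)$ lie in $(0,\infty)^d$. Hence $C'=C$, and \eqref{eq:local} is the assertion.

(b) The set $h(\R^d)$ is an open cone containing $0$, so $h$ is a homeomorphism of $\R^d$. Put $G=\tilde h\circ h^{-1}$. By \eqref{eq:local}, $G$ agrees on $h(C')$ with a matrix which has exactly one non-zero entry in each row and column.

The set $h(C')$ is an open subset of an open orthant $O$. It is also closed in $O$, since at a limit point in $O$ no component of $G$ vanishes. Hence $h(C')=O$. As $C_0$ is dense, $G$ is given by such a matrix on every closed orthant. Therefore $G(z)=\sum_jG(z_je_j)$, and each $G(\pm e_j)$ lies on a coordinate axis.

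Two orthants which differ only in the sign of $z_j$ have matrices with the same columns apart from the $j$-th. So $G(e_j)$ and $G(-e_j)$ lie on the same axis. By injectivity they point in opposite directions, which proves (b).
\end{proof}

For $w=1$, the next result is a Darmois--Skitovich type theorem for nonlinear mixing.

\begin{corollary}\label{co:ica}
Let $F,\tilde F:\R^d\to\R^n$ be continuous, injective and homogeneous. Let $\bsz,\tilde\bsz$ have admissible densities, and assume that no factor of $\bsz$ is exceptional. If $F(\bsz)$ and $\tilde F(\tilde\bsz)$ have the same law, then $F=\tilde F\circ G$, where $G$ is a rescaling followed by a signed permutation.
\end{corollary}

\begin{proof}
By injectivity and compactness of the sphere, $\|F(z)\|\ge c\|z\|$ for some $c>0$, and likewise for $\tilde F$. So both maps are homeomorphisms onto the support of the common law. Apply Theorem~\ref{th:ica}(b) with $u=0$, $h$ the identity and $\tilde h=\tilde F^{-1}\circ F$.
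\end{proof}

\section{Reordering the Innovations}

\subsection{Reordering the Innovations: Finding Their Nodes}

Theorem~\ref{th:ica} leaves open which innovation belongs to which node. For cyclic linear models this is a known source of ambiguity \citep{Lacerda}. Here (A3) resolves it, because an innovation moves its own node more than any other. This is the counterpart of the diagonal dominance of the standardized max-linear coefficient matrix \citep{GKO}, on which the ordering in \citet{KK} rests. A related product argument is used for linear models by \citet{backshift}.

\begin{proposition}\label{pr:assign}
Let $f,\tilde f$ satisfy (A1)--(A3) on the same state space, with $K=\tilde K$. Suppose that $\tilde h_{\pi(j)}=\eps_js_j(h_j)$ on $K^\circ$ for a permutation $\pi$, signs $\eps_j$ and a rescaling $s$. Then $\pi$ is the identity, all $\eps_j$ equal $1$, and $F=\tilde F\circ s$. If $\bS=\R$, then also $f_i(x,z)=\tilde f_i(x,s_i(z))$ for all $i,x,z$.
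\end{proposition}

\begin{proof}
(i) Fix $x\in K^\circ$. Since $h(K^\circ)$ is open, for small $\theta>0$ there are points $x^j\in K^\circ$ with $h(x^j)=h(x)+\theta e_j$. Put $a_{ij}=|x^j_i-x_i|$. No column of $(a_{ij})$ vanishes.

For $i\ne j$, the points $x$ and $x^j$ solve the $i$-th equation with the same innovation. So (A3) gives $a_{ij}/v_i\le\gamma\max_ka_{kj}/v_k$, and hence
\[
a_{jj}/v_j>a_{ij}/v_i\qquad\text{for }i\ne j .
\]
The vectors $\tilde h(x^j)$ and $\tilde h(x)$ differ only in component $\pi(j)$. The same argument yields
\[
a_{\pi(j)j}/\tilde v_{\pi(j)}>a_{ij}/\tilde v_i\qquad\text{for }i\ne\pi(j).
\]
In products over $j$ the weights cancel. If $\pi$ were not the identity, we would get $\prod_ja_{jj}>\prod_ja_{\pi(j)j}>\prod_ja_{jj}$. So $\pi$ is the identity. Both $h_j$ and $\tilde h_j$ increase strictly in $x_j$, so $\eps_j=1$.

(ii) Replace $\tilde f_i(x,z)$ by $\tilde f_i(x,s_i(z))$. This preserves (A1)--(A3), and now $\tilde h=h$ on $K^\circ$. If $\bS=\R$, then $f_i(x_{-i},\cdot)$ is the inverse of $x_i\mapsto h_i(x)$. Hence $\tilde f=f$ and $\tilde F=F$.

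(iii) Let $\bS=\R_+$, $x\in K$ and $z=h_i(x)$. For $\theta>0$ the point $x^\theta=x+\theta v$ lies in $K^\circ$, and
\[
f_i(x^\theta_{-i},z)\le x_i+\gamma\theta v_i<x_i^\theta .
\]
Thus $z\le h_i(x^\theta)=\tilde h_i(x^\theta)$, that is, $\tilde f_i(x^\theta_{-i},z)\le x^\theta_i$. Letting $\theta\to0$ gives $h_i(x)\le\tilde h_i(x)$. By symmetry, $h=\tilde h$ on $K$. By Lemma~\ref{le:basic}(b) and (c), the fibres of $F$ are determined by $K$ and $h$. Therefore $F=\tilde F$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\bsx$ and $\tilde\bsx$ be homogeneous networks on $\bS^d$, and let $u\ge0$. Assume that no factor of $\bsz$ is exceptional if $u=0$, and that none is tail-exceptional if $u>0$. If
\[
\PP(\bsx\in\cdot\mid\|\bsx\|>u)=\PP(\tilde\bsx\in\cdot\mid\|\tilde\bsx\|>u),
\]
then $F=\tilde F\circ s$ for a rescaling $s$. If $\bS=\R$, then moreover $f_i(x,z)=\tilde f_i(x,s_i(z))$ for all $i,x,z$, so that the two networks have the same graph.
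\end{theorem}

\begin{proof}
The supports $K$ and $\tilde K$ are cones which agree outside a ball. So they are equal, and by Lemma~\ref{le:basic}(d) so are $K^\circ$ and $\tilde K^\circ$. By \eqref{eq:law}, relation \eqref{eq:same} holds with $C=K^\circ$ after $\tilde p$ is multiplied by a constant. Now apply Theorem~\ref{th:ica} and then Proposition~\ref{pr:assign}.
\end{proof}

\begin{remark}
(i) No rigidity is assumed for the competing network $\tilde\bsx$.

(ii) Let $\bS=\R$. An observation $x$ determines its innovations $h(x)$, and the system stays contractive when some nodes are held fixed. So the theorem identifies what $x$ would have been under any such intervention. For $u=0$ it also identifies all the corresponding interventional distributions.

(iii) For $\bS=\R_+$ the conclusion cannot be extended from $F$ to the graph. Already in max-linear models, an edge which is dominated by another path has no influence on $F$ \citep{GK}.
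\end{remark}

\subsection{Reordering the Innovations: the Exceptional Case}

Call $x\in K^\circ$ a \emph{regular point} if $h$ is continuously differentiable near $x$ and $\partial_ih_i(x)>0$ for all $i$. The network is \emph{regular} if such points are dense in $K^\circ$. Linear and max-linear networks are regular.

Given a regular network and an open orthant $O\subset\bS^d$, let $U$ be the set of regular points with $h(x)\in O$, and put $W=h(U)$. Both are non-empty open cones. We call a cone $\Gamma\subset W$ \emph{compactly based} if its intersection with the unit sphere is compact. We first show that small deformations inside $W$ stay within the model.

\begin{lemma}\label{le:pert}
Let $\Gamma\subset W$ be compactly based. For small $|\theta|$, let $G_\theta$ be homogeneous bijections of $\R^d$ which are smooth off the origin and equal the identity outside $\Gamma$. Assume that their derivatives tend uniformly to the identity matrix as $\theta\to0$. Then for small $|\theta|$ there is a system $\tilde f$ satisfying (A1)--(A3) with $\tilde F\circ G_\theta=F$. Unless $G_\theta$ is the identity, no rescaling $s$ satisfies $\tilde F\circ s=F$.
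\end{lemma}

\begin{proof}
On $H_i=\{x\in\bS^d:x_i>l_i(x_{-i})\}$ define $\tilde h_i=(G_\theta\circ h)_i$ in $U$, and $\tilde h_i=h_i$ elsewhere. The difference $\tilde h_i-h_i$ is continuous and homogeneous, and it vanishes outside the compactly based cone $\Gamma'=F(\Gamma)\subset U$. On $U$, implicit differentiation and (A3) give
\[
\partial_ih_i>0,\qquad\sum_{k\ne i}v_k|\partial_kh_i|\le\gamma v_i\,\partial_ih_i .
\]
Derivatives are constant along rays. By compactness, for small $|\theta|$ the same inequalities hold for $\tilde h_i$, with $\gamma'=(1+\gamma)/2$ in place of $\gamma$. So $\tilde h_i$ is strictly increasing in $x_i$ on $H_i$.

For fixed $x_{-i}$ and small $|\theta|$, the functions $\tilde h_i$ and $h_i$ have the same range. Indeed, their difference tends to $0$ as $x_i$ decreases to a finite floor. As $|x_i|\to\infty$, the function $h_i$ grows linearly, whereas $\sup_x|\tilde h_i(x)-h_i(x)|/\|x\|\to0$ as $\theta\to0$.

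Let $\tilde f_i(x_{-i},\cdot)$ be the inverse of $x_i\mapsto\tilde h_i(x)$ on this range, and let it equal $l_i(x_{-i})$ elsewhere. Then $\tilde f_i$ is homogeneous and satisfies (A2) with the same floor. By construction,
\begin{equation}\label{eq:unch}
x\notin\Gamma',\quad f_i(x_{-i},z)=x_i\qquad\Longrightarrow\qquad\tilde f_i(x_{-i},z)=x_i .
\end{equation}
The maps $x\mapsto(x_{-i},h_i(x))$ and $x\mapsto(x_{-i},\tilde h_i(x))$ are bijections of $H_i$ onto the same set, and they agree off $\Gamma'$. So they send $\Gamma'$ to the same compactly based cone $\Sigma$. Off $\Sigma$ we have $\tilde f_i=f_i$. Near each point of $\Sigma$, the implicit function theorem shows that $\tilde f_i$ is continuously differentiable with $\sum_{k\ne i}v_k|\partial_k\tilde f_i|\le\gamma'v_i$. Thus $\tilde f_i$ is continuous off the origin, and by homogeneity also at the origin. It satisfies (A3) with $\gamma'$ locally off the origin, and therefore globally on its convex domain.

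Let $x=F(z)$. If $z\in W$, then $\tilde h(x)=G_\theta(z)$. If $z\notin W$, then $x\notin U$ and $G_\theta(z)=z$, so \eqref{eq:unch} applies. In both cases $x=\tilde F(G_\theta(z))$.

Finally, suppose that $\tilde F\circ s=F$. The fibres of $\tilde F$ over $K^\circ$ are single points, so $s=G_\theta$ on $W$. On $W$ the map $s$ is linear, and it is the identity on the non-empty open set $W\setminus\Gamma$. Hence $G_\theta$ is the identity.
\end{proof}

Part (b) below uses a measure-preserving flow, a device which \citet{Buchholz} employ for other classes of maps.

\begin{theorem}\label{th:conv}
Let $\bsx$ be a regular homogeneous network.
\begin{itemize}
\item[(a)] If some factor is exceptional, there is a homogeneous network with the same law as $\bsx$ whose solution map is not a rescaled version of $F$.
\item[(b)] For every exceptional probability density $q$ there is $d_0$ with the following property. If $d\ge d_0$ and the innovations of $\bsx$ are i.i.d.\ with density $q$, then the network in (a) can be chosen to have i.i.d.\ innovations with density $q$ as well. For Fr\'echet densities one may take $d_0=4$.
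\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\log p_j(\eps e^y)$ be annihilated by $Q_j(\D)$. After a change on a null set, it is an exponential polynomial everywhere. Take an orthant $O$ on which $z_j$ has sign $\eps$. Choose a homogeneous function $\chi\not\equiv0$ which is smooth off the origin and vanishes outside a compactly based cone $\Gamma\subset W$. For small $\theta\ne0$, Lemma~\ref{le:pert} applies to $G(z)=z+\theta\chi(z)e_j$. With $\tilde\bsz=G(\bsz)$ we have $\tilde F(\tilde\bsz)=\bsx$.

It remains to check (A4). Put $H=G^{-1}$. On $\bS_*^d$, the vector $\tilde\bsz$ has density $\tilde w(z)\prod_kp_k(z_k)$, where
\[
\log\tilde w(z)=\log w(H(z))+\log|\det H'(z)|+\big(\log p_j(H_j(z))-\log p_j(z_j)\big).
\]
Replace $z$ by $e^tz$. The first term is annihilated by $Q(\D)$, and the second is constant in $t$. The third vanishes for $z\notin\Gamma$ and is annihilated by $Q_j(\D)$ for $z\in\Gamma$. So the density is admissible.

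(b) Let $\vp(y)=y+\log q(\eps e^y)$ be an exponential polynomial, and let $O$ be the orthant with all signs equal to $\eps$. In the coordinates $y_j=\log|z_j|$, the law of $\bsz$ on $O$ has density $\exp\{\sum_j\vp(y_j)\}$. Multiplication by $e^t$ becomes the shift by $t\boldsymbol1$, where $\boldsymbol1=(1,\dots,1)$.

The constants and the translates of $\vp$ span a finite-dimensional, translation invariant space. Let $1,\vp_1,\dots,\vp_m$ be a basis, and put $d_0=m+2$. For a Fr\'echet density the space is spanned by $1$, $y$ and $e^{-\alpha y}$, so $m=2$.

Write $S_k(y)=\sum_{j=1}^d\vp_k(y_j)$, and let $\nabla$ be the gradient in the first $d_0$ variables. The functions $\vp_1',\dots,\vp_m'$ are analytic and linearly independent. Hence $\nabla S_1,\dots,\nabla S_m$ are linearly independent on a dense set, in particular at some point $y^0$ corresponding to a point of $W$. Translation by $t$ acts on the span of the $\vp'_k$ through a continuous one-parameter matrix group, whose determinant is $e^{\kappa t}$ for some $\kappa\in\R$.

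Let $\chi$ be a smooth function which is invariant under shifts by $t\boldsymbol1$ and whose support corresponds to a compactly based cone in $W$. Put $\psi(y)=e^{-\kappa y_1}\chi(y)$. Define a vector field $\xi$, which moves only the first $d_0$ coordinates, by
\[
\xi(y)\cdot b=\det\big(\nabla S_1(y),\dots,\nabla S_m(y),\nabla\psi(y),b\big),\qquad b\in\R^{d_0}.
\]
It has the following properties.
\begin{itemize}
\item It is divergence free, since the form $dS_1\wedge\dots\wedge dS_m\wedge d\psi$ in the first $d_0$ variables is closed.
\item It is orthogonal to every $\nabla S_k$.
\item It is invariant under shifts by $t\boldsymbol1$, since the factors $e^{\kappa t}$ and $e^{-\kappa t}$ cancel.
\end{itemize}
We may take $\chi(y^0)=0$ and prescribe for $\nabla\chi(y^0)$ any vector whose components sum to zero. These vectors form a space of dimension $m+1$, so we can achieve $\xi(y^0)\ne0$.

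The field $\xi$ and its derivatives are bounded. Its flow preserves Lebesgue measure and $\sum_j\vp(y_j)$, and it commutes with the shifts. Write the flow in the coordinates $z$ and extend it by the identity. This gives maps $G_\theta$ as in Lemma~\ref{le:pert}, different from the identity for small $\theta\ne0$, such that $G_\theta(\bsz)$ has the law of $\bsz$. Since $\bsx=\tilde F(G_\theta(\bsz))$, the claim follows.
\end{proof}

Theorems~\ref{th:main} and~\ref{th:conv}(a) combine to an exact criterion.

\begin{corollary}\label{co:iff}
Let $\bsx$ be a regular homogeneous network. Among all homogeneous networks, the law of $\bsx$ determines $F$ up to a rescaling if and only if no factor is exceptional. If the factors are real analytic on $\bS_*$, the same equivalence holds for the law of $\bsx$ given $\|\bsx\|>u$, for every fixed $u\ge0$.
\end{corollary}

\section{Statistical Theory for Independent Innovations}

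We now construct an estimator which needs no model for the innovation densities. Fix $\gamma\in(0,1)$ and $L\ge1$. Let $\mathcal F$ be the class of systems $f$ such that
\begin{itemize}
\item (A1)--(A3) hold with this $\gamma$ and with some weights in $[1,L]$;
\item for $z<z'$ we have $f_i(x,z')-f_i(x,z)\le L(z'-z)$, and also $f_i(x,z')-f_i(x,z)\ge(z'-z)/L$ whenever $f_i(x,z)>l_i(x)$;
\item $F_i(\eps e_i)=\eps$ for all $i$ and $\eps\in\{-1,1\}\cap\bS$.
\end{itemize}
The last condition removes the freedom of rescaling.

The members of $\mathcal F$ are uniformly Lipschitz and satisfy $|f_i(0,z)|\ge|z|/L$. All three conditions pass to locally uniform limits, and by (A3) the solution maps converge along with the systems. By the Arzel\`a--Ascoli theorem, $\mathcal F$ is compact.

For probability measures on $\R^d$ define
\[
\rho_u(P,P')=\sup\Big\{\Big|\int g\,d(P-P')\Big|:\ |g|\le1,\ g\text{ is $1$-Lipschitz},\ g(x)=0\text{ for }\|x\|\le u\Big\}.
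\]
Let $P_n$ be the empirical measure of $n$ i.i.d.\ copies of $\bsx$. Choose $(\hat f_n,\hat\mu_n)$ to minimize $\rho_u(\mu\circ F^{-1},P_n)$, up to an error $1/n$, over all $f\in\mathcal F$ and all product probability measures $\mu$ on $\bS^d$. Only $n$ and the observations with norm above $u$ enter.

\begin{theorem}\label{th:cons}
Let $\bsx$ be a homogeneous network with $f\in\mathcal F$ and independent innovations ($w=1$). Fix $u\ge0$, and assume that no factor is exceptional if $u=0$, and that none is tail-exceptional if $u>0$. Then, almost surely, the solution map $\hat F_n$ of $\hat f_n$ converges to $F$ uniformly on bounded sets. If $\bS=\R$, then also $\hat f_n\to f$ uniformly on bounded sets.
\end{theorem}

\begin{proof}
(i) Let $P$ be the law of $\bsx$. Almost surely $P_n\to P$ weakly, and we argue on this event. Then $\rho_u(P_n,P)\to0$. Since the true model is a candidate, $\rho_u(\hat\mu_n\circ\hat F_n^{-1},P)\to0$. In particular, the measures $\hat\mu_n\circ\hat F_n^{-1}$ are tight.

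For every system in $\mathcal F$ we have $|z_i|\le L|f_i(0,z_i)|\le L(1+L)\|F(z)\|$. So $(\hat\mu_n)$ is tight as well. Every subsequence therefore has a further subsequence along which $\hat f_n\to\tilde f\in\mathcal F$ and $\hat\mu_n\to\tilde\mu=\bigotimes_i\tilde\mu_i$. The measure $\tilde\mu\circ\tilde F^{-1}$ agrees with $P$ on $\{\|x\|>u\}$. It suffices to identify this limit.

(ii) Comparing supports gives $K\subset\tilde K$, so $K^\circ\subset\tilde K^\circ$. Define $C_u$ as in Theorem~\ref{th:ica} with $C=K^\circ$. Then
\[
\tilde\mu(\tilde h(B))=\int_{h(B)}p(z)\,dz\qquad\text{for Borel sets }B\subset C_u .
\]
By (A3) and the slope bounds, the maps $F,\tilde F$ are Lipschitz, and so are $h,\tilde h$ on $K^\circ$. Hence $\tilde h\circ F$ is bi-Lipschitz on $h(K^\circ)$. By the change of variables formula, $\tilde\mu$ has on the open set $\tilde h(C_u)$ a density with locally integrable logarithm.

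Let $\Pi_i$ be the projection of $\tilde h(C_u)$ onto the $i$-th axis. Fubini's theorem on small boxes shows that $\tilde\mu_i$ has on $\Pi_i$ a density $\tilde p_i$ with locally integrable logarithm. The set $\Pi_i\subset\bS_*$ is open and stable under multiplication by $a\ge1$, and by all $a>0$ if $u=0$. So it consists of one or two open half-lines.

(iii) We claim that $K=\tilde K$. This is clear for $\bS=\R$. For $\bS=\R_+$, let $x\in\tilde K^\circ$. For large $a$, the point $a\tilde h(x)$ lies in $\prod_i\Pi_i$, hence in the support of $\tilde\mu$. Then $ax$ lies in the support of $\tilde\mu\circ\tilde F^{-1}$, and thus in $K$ once $a\|x\|>u$. So $x\in K$, and the claim follows by taking closures.

(iv) The $i$-th projection of $\tilde h(C_{2u})$ is $2\Pi_i$, whose closure in $\bS_*$ lies in $\Pi_i$. Redefine $\tilde p_i=1$ outside $2\Pi_i$. Then $\tilde p=\prod_i\tilde p_i$ is admissible, and \eqref{eq:same} holds with threshold $2u$. Theorem~\ref{th:ica} and Proposition~\ref{pr:assign} give $F=\tilde F\circ s$. By the normalization in $\mathcal F$, the rescaling $s$ is the identity. Hence $\tilde F=F$, and $\tilde f=f$ if $\bS=\R$.
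\end{proof}

\section{Conclusions}

Comparing a distribution with its scaled versions gives much more than a causal order. For networks satisfying (A1)--(A4) with non-exceptional factors, it determines the whole solution map, and for real-valued nodes every equation. This holds with feedback and with asymptotically dependent innovations. For regular networks, exponential polynomials on the log-log scale are exactly the obstruction.

The results have limits. Homogeneity has to hold exactly, and the margins cannot be replaced by ranks. The threshold is arbitrary but fixed, because the information we use disappears from the limiting spectral measure. The interactions of Definition~\ref{def:adm} do not cover every hidden common cause. Finally, Theorem~\ref{th:cons} gives neither a rate of convergence nor an efficient algorithm, and both remain open.

\begin{thebibliography}{99}

\bibitem[Ahuja et al.(2022)]{Ahuja}
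Ahuja, K., Hartford, J. and Bengio, Y. (2022). Properties from mechanisms: an equivariance perspective on identifiable representation learning. \emph{International Conference on Learning Representations}.

\bibitem[Buchholz et al.(2022)]{Buchholz}
Buchholz, S., Besserve, M. and Sch\"olkopf, B. (2022). Function classes for identifiable nonlinear independent component analysis. arXiv:2208.06406.

\bibitem[Comon(1994)]{Comon}
Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing} 36, 287--314.

\bibitem[Dynkin(1951)]{Dynkin}
Dynkin, E.~B. (1951). Necessary and sufficient statistics for a family of probability distributions. \emph{Uspekhi Mat. Nauk} 6, 68--90.

\bibitem[Ferguson(1962)]{Ferguson}
Ferguson, T.~S. (1962). Location and scale parameters in exponential families of distributions. \emph{Ann. Math. Statist.} 33, 986--1001.

\bibitem[Gissibl and Kl\"uppelberg(2018)]{GK}
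Gissibl, N. and Kl\"uppelberg, C. (2018). Max-linear models on directed acyclic graphs. \emph{Bernoulli} 24, 2693--2720.

\bibitem[Gissibl et al.(2018)]{GKO}
Gissibl, N., Kl\"uppelberg, C. and Otto, M. (2018). Tail dependence of recursive max-linear models with regularly varying noise variables. \emph{Econometrics and Statistics} 6, 149--167.

\bibitem[Gnecco et al.(2021)]{Gnecco}
Gnecco, N., Meinshausen, N., Peters, J. and Engelke, S. (2021). Causal discovery in heavy-tailed models. \emph{Ann. Statist.} 49, 1755--1778.

\bibitem[Hyv\"arinen and Pajunen(1999)]{HP}
Hyv\"arinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. \emph{Neural Networks} 12, 429--439.

\bibitem[Hyv\"arinen et al.(2019)]{HST}
Hyv\"arinen, A., Sasaki, H. and Turner, R.~E. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. \emph{Proceedings of AISTATS}.

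\bibitem[Kivva et al.(2022)]{Kivva}
Kivva, B., Rajendran, G., Ravikumar, P. and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. arXiv:2206.10044.

\bibitem[Kl\"uppelberg and Krali(2021)]{KK}
Kl\"uppelberg, C. and Krali, M. (2021). Estimating an extreme Bayesian network via scalings. \emph{J. Multivariate Anal.} 181, 104672. arXiv:1912.03968.

\bibitem[Krali(2025)]{Krali}
Krali, M. (2025). Causal discovery in heavy-tailed linear structural equation models via scalings. arXiv:2502.13762.

\bibitem[Krali et al.(2023)]{KDK}
Krali, M., Davison, A.~C. and Kl\"uppelberg, C. (2023). Heavy-tailed max-linear structural equation models in networks with hidden nodes. arXiv:2306.15356.

\bibitem[Lacerda et al.(2008)]{Lacerda}
Lacerda, G., Spirtes, P., Ramsey, J. and Hoyer, P.~O. (2008). Discovering cyclic causal models by independent components analysis. \emph{Proceedings of UAI}.

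\bibitem[Mar\'{\i}n et al.(2006)]{MPP}
Mar\'{\i}n, D., Pereira, J.~V. and Pirio, L. (2006). On planar webs with infinitesimal automorphisms. In \emph{Inspired by S.~S.~Chern}. World Scientific.

\bibitem[Rothenh\"ausler et al.(2015)]{backshift}
Rothenh\"ausler, D., Heinze, C., Peters, J. and Meinshausen, N. (2015). backShift: learning causal cyclic graphs from unknown shift interventions. \emph{Advances in Neural Information Processing Systems} 28.

\bibitem[Routh(2026)]{Routh}
Routh, V. (2026). Rate-based causal discovery for heavy-tailed models. arXiv:2610.15051.

\bibitem[Routh and Bai(2026)]{RB}
Routh, V. and Bai, S. (2026). Heavy tailed homogeneous structural causal models. arXiv:2604.04118.

\bibitem[Shimizu et al.(2006)]{Shimizu}
Shimizu, S., Hoyer, P.~O., Hyv\"arinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. \emph{J. Mach. Learn. Res.} 7, 2003--2030.

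\bibitem[Zheng et al.(2022)]{Zheng}
Zheng, Y., Ng, I. and Zhang, K. (2022). On the identifiability of nonlinear ICA: sparsity and beyond. arXiv:2206.07751.

\end{thebibliography}

\end{document}
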